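# Direct and Indirect Effects under Feedback: Identification from Nonexperimental Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In an acyclic model with independent errors, nonexperimental data determine the effect of every intervention, and nonparametric mediation analysis is built on this fact. This paper determines when the fact survives feedback. The models are stable equilibria of real-valued variables, with smooth response distributions and independent errors of arbitrary dimension. We show that all interventional distributions are generically identifiable from the nonexperimental distribution if and only if, in each loop, no two equations involve the same set of variables and no equation involves all the variables of the others. Here "generically" refers to a rank condition on finitely many derivatives of the observed density. Every graph without a two-cycle qualifies, and no instruments, additivity or monotonicity are needed. In the qualifying graphs, a path-specific effect is generically identifiable exactly when it has no recanting witness, with walks in place of paths. It is then given by a determinantal mediation formula.

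## 1 INTRODUCTION

Linear path analysis divides an effect among the routes that carry it, whether or not the system contains feedback (Fox 1980; Sobel 1990). Pearl (2001), building on Robins and Greenland (1992), brought this program to nonparametric models. He defined the effect carried by a subgraph, showed that natural direct and indirect effects can be computed from nonexperimental data in acyclic models with independent errors, and asked which other subgraphs have this property. Avin, Shpitser and Pearl (2005) answered with the *recanting witness* criterion, and Shpitser (2013) extended it to hidden confounders.

These results rely on acyclicity. In an acyclic model with independent errors, conditioning on the parents of a variable gives the same distribution as setting them. In a loop, a variable's own error reaches its parents and the two distributions differ. Accordingly, the identification algorithm for cyclic graphs treats each loop as one confounded block (Forré and Mooij 2019; see also Bongers et al. 2021).

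Results that separate the equations of a loop restrict their form. Some assume linearity (Lacerda et al. 2008; Drton, Foygel and Sullivant 2011; Masten 2018; Dai et al. 2026) or additive noise (Mooij et al. 2011). The closest nonparametric results are those of Matzkin (2008, 2015) and Berry and Haile (2018). They allow dependent errors, which we do not. They require one scalar error per equation, recoverable from the observed variables, and their constructive results use instruments that enter through an index.

This paper shows that the graph alone can supply identification, even when each unit has its own response functions, indexed by errors of any dimension. The main result, Theorem 2, characterizes the directed graphs in which one nonexperimental distribution generically determines all interventional distributions. Theorems 1 and 3 then answer Pearl's question under feedback: from experimental data in every directed graph, and from nonexperimental data in every graph that meets the condition of Theorem 2.

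Section 2 explains the results informally. Sections 3.1 and 3.2 set up the models, and Sections 3.3 and 3.4 treat path-specific effects when experiments are available. Section 3.5 states the main theorem, Sections 3.6 and 3.7 prove it, and Section 3.8 applies it to path-specific effects.

## 2 CONCEPTUAL ANALYSIS

### 2.1 Mediation with feedback

In one of Pearl's examples, a drug $X$ acts on a disease $Y$ directly, and also through the aspirin $Z$ that patients take for a side effect. Suppose in addition that the disease causes pain $W$, and that pain leads to more aspirin:

$$X\to Y,\qquad X\to Z,\qquad Z\to Y\to W\to Z. \tag{1}$$

The manufacturer wants to know how the drug would perform without the side effect. Randomizing $X$ does not appear to settle this. Aspirin and disease are each a cause of the other, so the regression of $Y$ on $X$ and $Z$ is not the response of $Y$ to them. The drug enters both equations and cannot serve as an instrument. We shall see that the joint distribution of the four variables nevertheless determines the answer generically.

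### 2.2 The source of identification

Call the set consisting of a variable and its parents a *family*. The density of a loop is a determinant with one row per equation, and each row depends only on the corresponding family. Holding a family fixed therefore freezes its row. Varying an omitted variable moves the other rows, and so probes the frozen one. The omitted variable may itself belong to the loop.

This reasoning meets two obstacles. Equations with the same family can be mixed with one another, and an equation that omits nothing cannot be probed. Theorem 2 says that there are no others.

Nonlinearity helps here. Take $n\ge4$ variables, and let equation $i$ omit only variable $i+1$ (mod $n$). A linear Gaussian model has $n(n-1)$ parameters and only $n(n+1)/2$ covariances, so it is not identified. A generic nonparametric model on the same graph is.

### 2.3 Policy implications

Feedback separates two questions that otherwise coincide. In (1), removing the side effect deactivates $X\to Z$ and lets the loop settle at a new equilibrium. The natural direct effect instead holds each patient's aspirin at its untreated level. That level reflects how ill the same patient would have been without the drug, so the quantity consults the disease mechanism under two treatments at once. The first question can generically be answered from nonexperimental data. The second cannot in general be answered even from all experiments that fix variables.

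## 3 FORMAL ANALYSIS

### 3.1 Notation

Let $G$ be a finite directed graph with no arrow from a vertex to itself. Vertex $i$ carries a real variable $V_i$, has parents $pa(i)$, and has family $S_i=pa(i)\cup\{i\}$. A *component* is a strongly connected component, and a *loop* is a component with at least two vertices. For a component $K$, put $N_K=\bigcup_{i\in K}S_i$. We write $\partial_j=\partial/\partial v_j$, $e_j$ for a coordinate vector, and $\Phi,\varphi$ for the standard normal distribution function and density.

A model with graph $G$ consists of measurable equations $V_i=f_i(V_{pa(i)},U_i)$. The *kernel* of equation $i$ is

$$F_i(v)=P\big(f_i(v_{pa(i)},U_i)\le v_i\big).$$

It depends only on $v_{S_i}$, and it is what an experiment fixing $pa(i)$ would measure. Let $J$ be the matrix with entries $J_{ij}=\partial_jF_i$.

**Definition 1** (*Regular model*)
A model is regular if:

(i) The errors $U_i$, which take values in arbitrary spaces, are independent.

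(ii) There are $c_i>0$ and $\rho<1$ such that, for all $i$ and $u_i$, and all $v,v'$ that agree outside the component of $i$,

$$|f_i(v,u_i)-f_i(v',u_i)|/c_i\le\rho\max_j|v_j-v'_j|/c_j .$$

(iii) Each $F_i$ is $C^\infty$ and $\partial_iF_i>0$.

Condition (ii) says that, in suitable units, a loop damps disturbances. It is vacuous in acyclic graphs. By the contraction principle, it gives a unique equilibrium, also after variables are fixed or inputs are frozen. All models below are regular.

### 3.2 Equilibrium Distributions

When each error is a scalar that enters monotonically, the next lemma is the usual change of variables. A short replacement argument removes that restriction.[^1]

[^1]: For variables with finitely many values, the corresponding formula is a product (see Ferradini, Gitton and Vilasini 2025).

**Lemma 1** *Fix a component $K$ and the values of $N_K\setminus K$. The map $v_K\mapsto(F_i)_{i\in K}$ is a diffeomorphism of $\mathbb R^K$ onto $(0,1)^K$, all principal minors of $J_{KK}$ are positive, and the equilibrium $V_K$ has density*

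$$p_K=\det J_{KK}. \tag{2}$$

**Proof**
Rescale so that all $c_i=1$. Let $Q_i(v,\tau)$ be the $\tau$-quantile of $f_i(v,U_i)$. A sure bound on the difference of two random variables also bounds the difference of their quantiles, so $Q_i$ satisfies (ii). Hence the system $v_i=Q_i(v,\tau_i)$, which is equivalent to $F_i(v)=\tau_i$, has exactly one solution for each $\tau\in(0,1)^K$.

Implicit differentiation gives $J_{KK}=\operatorname{diag}(\partial_iF_i)(I-\beta)$, where $\beta_{ij}=\partial_jQ_i$ has absolute row sums at most $\rho$. This proves the first two claims. It also proves (2) for the *quantile model*, whose equations are $V_i=Q_i(V,\tau_i)$ with independent uniform $\tau_i$.

Now take any system satisfying (i) and (ii), and condition on all errors except $U_i$. Let $\gamma(t)$ solve the other equations with $v_i=t$. By (ii), $\gamma$ is 1-Lipschitz in the maximum norm. So $t-f_i(\gamma(t),U_i)$ is strictly increasing in $t$ and vanishes at $V_i$. Therefore

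$$V_K=\gamma(V_i),\qquad P(V_i\le t\mid U_{-i})=F_i(\gamma(t)). \tag{3}$$

Replacing $f_i$ by $Q_i$ thus preserves the distribution of $V_K$, as well as (i), (ii) and the kernels. Replacing the equations one at a time leads to the quantile model. □

The joint density is therefore $\prod_Kp_K=\det J$. Each $p_K$ is the continuous conditional density of $V_K$ given the preceding components, so it is determined by nonexperimental data. Applied to submodels, the lemma shows that knowing the kernels is equivalent to knowing all interventional distributions.

Our counterexamples use the following class. A system $H$ of real-analytic functions $H_i(v_{S_i})$ is *tame* if $\sup_v\|\nabla H_i-e_i\|_1<1/4$ for all $i$. Let $M(H)$ be the model whose $i$th equation is $H_i(V)=U_i$, solved for $V_i$, with standard normal errors. Each equation is $\frac13$-Lipschitz in the parents (maximum norm) and $\frac43$-Lipschitz in the error. So $M(H)$ is regular, with kernels $\Phi(H_i)$.

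### 3.3 Path-specific Effects: Formulation

Fix distinct vertices $X,Y$, values $x\ne x^*$, and a set $g$ of arrows. The treatment $X$ may lie in a loop. Pearl's definition applies without change.

**Definition 2** (*Path-specific effect*)
Let $V^*$ be the equilibrium under $do(X=x^*)$. Let $V^g$ be the equilibrium, with the same errors, when $X=x$ and every arrow $j\to i$ outside $g$ delivers $V_j^*$ to equation $i$. The $g$-specific effect is $SE_g=E(Y^g)-E(Y^*)$, when these means exist.

Three sets of vertices are defined by directed walks to $Y$ in $G-X$. A walk may repeat vertices and may have length zero.

- $R$ contains the vertices that have such a walk.
- $R^g$ contains those that have such a walk within $g$.
- $R^*$ contains those that have such a walk using an arrow outside $g$.

**Definition 3** (*Recanting witness*)
A recanting witness is a vertex $i\in R^g\cap R^*$ such that $X\to i$ belongs to $g$.

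In an acyclic graph, a witness exists in this sense exactly when one exists in the sense of Avin et al. (2005).

### 3.4 Path-specific Effects: Experimental Identification

For $i\in R$, put $x_i=x$ if $i\in R^g$ and $X\to i$ belongs to $g$. Otherwise put $x_i=x^*$.

**Theorem 1** (*Experimental identification*)

(a) *If there is no recanting witness, the distribution of $Y^g$ is the $Y$-marginal of the density*

$$\det\big[\partial_jF_i(v_R,\,X=x_i)\big]_{i,j\in R}. \tag{4}$$

(b) *If there is a witness, there is a tame $\bar H$ with the following property. For every tame $H$ uniformly close enough to $\bar H$, some model has the same kernels as $M(H)$ and a different value of $SE_g$.*

*Hence the interventional distributions identify $SE_g$ if and only if there is no recanting witness.*

**Proof**
(a) Let $\tilde V$ solve the equations in $R$, with equation $i$ receiving $x_i$ for $X$. By Lemma 1 it has density (4). The set $R^*$ is closed under parents in $G-X$, and $x_i=x^*$ on $R^*$ because there is no witness. So $\tilde V=V^*$ on $R^*$.

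For $i\in R^g$, a parent $j\ne X$ lies in $R^g$ if $j\to i$ is in $g$, and in $R^*$ otherwise. Thus $\tilde V$ and $V^g$ solve the same closed system on $R^g$. By uniqueness they agree there, and $Y\in R^g$.

(b) Let $i$ be a witness. Take a standard normal pair $(U_i,U_i')$ with radius $r$, rotate it through the angle $(t-x^*)/(4+4r)$, and call its first coordinate $U_i(t)$. This variable is standard normal for each $t$ and is $\frac14$-Lipschitz in $t$. Let $M'(H)$ be $M(H)$ with $U_i(X)$ in place of $U_i$. Its equations are $\frac23$-Lipschitz in the parents, so it is regular, and it has the same kernels as $M(H)$.

First let $H$ be linear, with one small positive path coefficient on every arrow. In $M'(H)$,

$$Y^g=\alpha\,U_i(x)+\alpha^*U_i+\text{(an affine function of the other errors)}.$$

Here $\alpha$ is the total weight of the walks from $i$ to $Y$ in $G-X$ that stay within $g$, and $\alpha^*$ is the total weight of those that do not. Both are positive. In $M(H)$ the same formula holds with $U_i$ in place of $U_i(x)$. Since $E[U_i(x)U_i]<1$, the two distributions of $Y^g$ have equal means and different variances.

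Their characteristic functions then differ, so some $b(y)=\cos(\kappa y+\kappa')$ has different means under them. Relabel $Y$ as $Y+\epsilon b(Y)$. For small $\epsilon\neq0$ this gives a tame $\bar H$ whose two models disagree on $E(Y^g)$. A uniformly small change in $\bar H$ changes each equation uniformly little. By contraction, it also changes $V^*$ and $V^g$ uniformly little, so the disagreement persists. The two models always agree on $E(Y^*)$. □

Two cases confirm the claims of Section 2.3. If $g$ omits only arrows out of $X$, then $R^*$ is empty and there is no witness. If $g$ is the single arrow $X\to Y$, then $SE_g$ is the natural direct effect, and there is a witness exactly when $Y$ lies on a cycle that avoids $X$.

For the graph $X\to Z$, $X\to Y$, $Z\rightleftarrows Y$, with $X\to Z$ deactivated, Eq. (3) gives

$$P(Y^g\le y)=\int P(Y_{xz}\le y)\;P(Z_{x^*y}\in dz), \tag{5}$$

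where subscripts denote interventions. In words, Pearl's mediation formula remains valid once the mediator is evaluated with the outcome set to the threshold $y$.

### 3.5 Nonexperimental Identification: Formulation

It remains to recover the kernels from their determinant (2). Even the linear instrumental-variable formula needs a nonzero denominator, and we allow a proviso of the same kind.

A *differential polynomial* $\Delta[p_K]$ is a polynomial in $p_K$ and finitely many of its partial derivatives in the variables $N_K$. Substituting (2) turns it into a polynomial in the derivatives of the $F_i(v_{S_i})$. We call $\Delta$ *nontrivial* if the latter polynomial is not zero.

**Definition 4** (*Generic identifiability*)
A *rank condition* assigns a nontrivial $\Delta_K$ to each loop. A model satisfies it if each $\Delta_K[p_K]$ is nonzero on a dense set. A quantity is *generically identifiable* if, for some rank condition, every model that satisfies it agrees on the quantity with every model on $G$ that has the same nonexperimental distribution.

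A rank condition concerns only the observed distribution, so the competing model need only be regular. For analytic kernels, it suffices that each $\Delta_K[p_K]$ be nonzero at one point. If the kernels are drawn at random, and their Taylor coefficients up to any order have a joint density at each rational point, every rank condition holds with probability one.

**Definition 5** (*Exclusion condition*)
The graph satisfies the exclusion condition if, in every loop $K$, the families $S_i$ ($i\in K$) are pairwise distinct and none equals $N_K$.

**Theorem 2** (*Nonexperimental identification*)
*The collection of all interventional distributions is generically identifiable if and only if $G$ satisfies the exclusion condition.*

### 3.6 Sufficiency of the Exclusion Condition

For a one-vertex component, $F_i$ is the integral of $p_K$. So fix a loop $K$ that satisfies the condition, and write $N,p,J$ for $N_K,p_K,J_{KK}$. For $l\in K$ put

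$$B_l=\{m\in K:S_m\subseteq S_l\},\qquad \Gamma_l=(J_{B_lB_l})^{-1}J_{B_lK}.$$

The matrix $\Gamma_l$ determines, and is determined by, the span of the rows $J_m$ with $m\in B_l$. When $B_l=\{l\}$, its entries off position $l$ are the negatives of the slopes $\beta_{lj}=\partial_jQ_l$, which are the nonparametric path coefficients.

**Proposition 1** *There are a nontrivial $\Delta_K$ and matrices $A_l$ of differential polynomials, depending only on $G$, such that in every regular model*

$$\Delta_K[p]\;\Gamma_l=A_l[p]\qquad(l\in K). \tag{6}$$

The proof treats the derivatives of the kernels as indeterminates.[^2] A *differential field* will mean a field of characteristic zero with commuting derivations $\partial_k$, $k\in N$. A system $(F_i)_{i\in K}$ in such a field is *free* if

- $\partial_kF_i=0$ whenever $k\notin S_i$, and
- the elements $\partial^\alpha F_i$, for $i\in K$ and multi-indices $\alpha$ supported in $S_i$, are algebraically independent over $\mathbb Q$.

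For a free system, define $J$ and $p=\det J$ as before. Every principal minor of $J$ is nonzero, since it contains the product of its diagonal entries as a term. Let $C_i=(C_{ij})_{j\in K}$ be the cofactors of row $i$. Then $J_i\cdot C_i=p$, and $J_m\cdot C_i=0$ for $m\ne i$.

[^2]: Differential algebra was applied to the identifiability of dynamical systems by Ljung and Glad (1994). Lemma 4 compares the linearizations at two solutions, an idea familiar from tensor identifiability (Chiantini and Ottaviani 2012).

The first lemma is classical (see Kolchin 1973).

**Lemma 2** *Let $\mathcal L_0\subseteq\mathcal L$ be differential fields and let $b\in\mathcal L\setminus\mathcal L_0$. There are two differential embeddings of $\mathcal L$ into a differential field $\mathcal E$ that agree on $\mathcal L_0$ and differ at $b$.*

**Proof**
The ring $\mathcal L\otimes_{\mathcal L_0}\mathcal L$ inherits the derivations, and it is reduced because the characteristic is zero. The nonzero element $b\otimes1-1\otimes b$ therefore lies outside some minimal prime $\mathfrak p$. For $a\in\mathfrak p$ there is $a'\notin\mathfrak p$ with $aa'=0$. Differentiating gives $(\partial_ka)a'\in\mathfrak p$, so $\partial_ka\in\mathfrak p$. The derivations thus pass to the quotient by $\mathfrak p$. Take $\mathcal E$ to be its field of fractions, with one embedding for each tensor factor. □

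For $S\subseteq N$, let $D_S=\sum_{k\in N\setminus S}\partial_k$. The next lemma makes precise how omitted variables probe a frozen row.

**Lemma 3** *Let $F$ be free in $\mathcal E$, let $i\in K$ and $S\subseteq N$, and put $B=\{m\in K\setminus\{i\}:S_m\subseteq S\}$. If $a\in\mathcal E^K$ satisfies $D_Sa=0$ and $a\cdot C_i=0$, then $a$ is a linear combination of the rows $J_m$, $m\in B$.*

**Proof**
The rows in $B$ are killed by $D_S$ and orthogonal to $C_i$, and $J_{BB}$ is invertible. Subtracting a combination of them, whose coefficients are also killed by $D_S$, we may assume $a_B=0$. We must then show that $a=0$. Let $O=K\setminus(B\cup\{i\})$.

*Step 1: the rows in $O$ may be replaced.* The quantity $a\cdot C_i$ is the determinant of $J$ with $a$ in row $i$. Expanding it in the rows of $O$ gives a linear relation among the distinct monomials

$$\prod_{m\in O}J_{mj_m},\qquad j_m\in S_m\cap K, \tag{7}$$

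with coefficients killed by $D_S$.

For $m\in O$, the linear form $\eta_m=\sum_{k\in S_m\setminus S}\xi_k$ is nonzero. So the polynomials $\eta_m^r\xi_j$, for $r\ge0$ and $j\in S_m\cap K$, are linearly independent. Substituting $\partial_k$ for $\xi_k$ and applying them to $F_m$ gives the elements $D_S^rJ_{mj}$. By freeness, these elements are algebraically independent, jointly over $m\in O$.

The Wronskian of the monomials (7) with respect to $D_S$ is a polynomial in these elements. This polynomial is nonzero: replacing $J_{mj}$ by $e^{\kappa_{mj}t}$ and $D_S$ by $d/dt$, with rationally independent $\kappa_{mj}$, gives the Wronskian of distinct exponentials. Hence every coefficient in the relation vanishes. By multilinearity, the determinant remains zero when each row $m\in O$ is replaced by any vector supported in $S_m\cap K$.

*Step 2: choose the rows along a path.* Suppose $a\ne0$. Take a shortest directed path in $K$ from $i$ to the support of $a$, possibly of length zero, and let $j$ be its end. For $m\ne i$, put $r_m=e_m-e_{m^-}$ if $m$ is on the path with predecessor $m^-$, and $r_m=e_m$ otherwise.

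Replace each row $m\in O$ by $r_m$, and let $\tilde C$ be the resulting cofactors of row $i$. Orthogonality to these rows makes $\tilde C$ vanish at the vertices of $O$ off the path. The vector $a$ vanishes on $B$, and on the path before $j$. So Step 1 gives $a_j\tilde C_j=0$.

But $\tilde C_j$ is a polynomial in the indeterminate entries of the rows in $B$. If those rows are also specialized to $r_m$, then $\tilde C_i=1$ by triangularity, and orthogonality makes $\tilde C$ constant along the path. So this polynomial is nonzero, and $a_j=0$, a contradiction. □

The next lemma isolates one equation from the determinant.

**Lemma 4** *Let $F$ and $F'$ each be free in $\mathcal E$, with $\det J=\det J'$. Let $S=S_i$ be maximal under inclusion among the families of $K$. There is $\lambda\ne0$ with $D_S\lambda=0$ and*

$$C'_{ij}=\lambda C_{ij}\qquad(j\in S\cap K). \tag{8}$$

**Proof**
We use two standard facts.

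- Let $\delta:\mathcal E\to\Omega$ be the universal derivation over $\mathbb Q$. Algebraically independent elements have $\mathcal E$-linearly independent images. The derivations act on $\Omega$, and commute there, by $\partial_k(a\,\delta b)=(\partial_ka)\delta b+a\,\delta(\partial_kb)$ (Johnson 1969).
- The ring $\mathcal D=\mathcal E[\partial_k:k\in S]$ of linear differential operators is a Noetherian domain, and principal symbols multiply. Any two nonzero operators have a nonzero common left multiple. Consequently, in a left $\mathcal D$-module, the *torsion* elements (those killed by some nonzero operator) form a submodule (Goodearl and Warfield 2004).

Define the operators

$$T_0=\sum_{j\in S\cap K}C_{ij}\,\partial_j,\qquad T_1=\sum_{j\in S\cap K}(D_SC_{ij})\,\partial_j .$$

Let $\ell_0,\ell_1$ be their symbols, which are linear forms over $\mathcal E$. Define $T_0',T_1',\ell_0',\ell_1'$ from $F'$ in the same way.

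*Step 1: $\ell_0$ and $\ell_1$ are linearly independent.* We have $B_i\subseteq S\cap K$. If equality held, $B_i$ would be closed under parents within $K$. Strong connectivity would give $B_i=K$, and hence $S=N$, which is excluded. So there is $j\in(S\cap K)\setminus B_i$.

Since $C_{ii}\ne0$, dependence would make $\ell_1$ a multiple of $\ell_0$, and so $D_S(C_{ij}/C_{ii})=0$. Lemma 3 would then place $a=e_j-(C_{ij}/C_{ii})e_i$ in the span of the rows in $B_i\setminus\{i\}$. But $a$ is nonzero and vanishes on $B_i\setminus\{i\}$, while the corresponding principal minor is nonzero. This is impossible. The same argument shows that $\ell_0'$ and $\ell_1'$ are independent.

*Step 2: the other equations are torsion.* Let $m\ne i$. Since $S$ is maximal and the families are distinct, there is $k\in S\setminus S_m$. The operator $\partial_k\in\mathcal D$ kills $\delta(\partial^\alpha F_m)$ and $\delta(\partial^\alpha F'_m)$ for every $\alpha$, so these elements are torsion. In contrast, freeness implies that no nonzero operator in $\mathcal D$ kills $\delta F_i$.

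Now $\delta p=\sum_{m,j}C_{mj}\,\delta J_{mj}$, and likewise for $F'$. Apply $D_S$ to both identities, noting that $D_SJ_{ij}=D_SJ'_{ij}=0$. Modulo torsion, we obtain

$$T_0\,\delta F_i\equiv\delta p\equiv T_0'\,\delta F_i',\qquad T_1\,\delta F_i\equiv D_S\,\delta p\equiv T_1'\,\delta F_i'. \tag{9}$$

*Step 3: compare symbols.* Choose nonzero $P_0,P_1\in\mathcal D$ with $P_0T_0'=P_1T_1'$. By (9), $(P_0T_0-P_1T_1)\delta F_i$ is torsion. By Step 2 and the absence of zero divisors in $\mathcal D$, this forces $P_0T_0=P_1T_1$. Taking principal symbols in the two operator identities gives

$$\ell_0\,\ell_1'=\ell_0'\,\ell_1 .$$

The irreducible polynomial $\ell_0$ does not divide $\ell_1$. Hence $\ell_0'=\lambda\ell_0$ and $\ell_1'=\lambda\ell_1$ for some nonzero $\lambda\in\mathcal E$. The first equality is (8). The second gives $D_S(\lambda C_{ii})=\lambda D_SC_{ii}$, so $D_S\lambda=0$. □

**Proof of Proposition 1**
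Let $F,F'$ be free systems with the same determinant. We claim that

$$J'_l\in\operatorname{span}\{J_m:m\in B_l\}\qquad(l\in K). \tag{10}$$

Choose a maximal family $S_i\supseteq S_l$. Since $J_l'$ is supported in $S_i\cap K$, Eq. (8) gives $\lambda J_l'\cdot C_i=J_l'\cdot C_i'$.

If $l\ne i$, the right side is zero, and Lemma 3 applies with $S=S_l$ and $a=J_l'$. If $l=i$, the right side is $p$, and Lemma 3 applies with $S=S_i$ and $a=\lambda J_i'-J_i$. This proves (10).

Since $B_m\subseteq B_l$ for $m\in B_l$, and both matrices are invertible, the rows of $J$ and of $J'$ indexed by $B_l$ have the same span. Thus $\Gamma_l'=\Gamma_l$.

Now let $\mathcal L$ be the differential field generated by a free system, and let $\mathcal L_0$ be the subfield generated by $p$ and its derivatives. If an entry of some $\Gamma_l$ lay outside $\mathcal L_0$, Lemma 2 would give two free systems with the same determinant and different $\Gamma_l$. So all the entries lie in $\mathcal L_0$.

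Take a common denominator $\Delta_K[p]$. It is nonzero in $\mathcal L$, so $\Delta_K$ is nontrivial. We obtain

$$\Delta_K[p]\,J_{B_lK}=J_{B_lB_l}\,A_l[p].$$

This is a polynomial identity in the indeterminates $\partial^\alpha F_i$, so it holds for all smooth functions $F_i(v_{S_i})$. In a regular model $J_{B_lB_l}$ is invertible, and (6) follows. □

**Proof of Theorem 2, sufficiency**
Use the rank condition given by Proposition 1. Let $F,F'$ be the kernels of two regular models with the same $p_K$, and suppose that $\Delta_K[p_K]$ is nonzero on a dense set. By (6) and continuity, $\Gamma_l=\Gamma_l'$ everywhere, so (10) holds at every point.

Fix the values of $N\setminus K$. By Lemma 1, $h=F'_K\circ F_K^{-1}$ is a diffeomorphism of the cube $(0,1)^K$, with Jacobian matrix $J'J^{-1}$. Its determinant is one, so $h$ preserves the uniform distribution.

Number $K$ so that $S_m\subsetneq S_l$ implies $m<l$. Since the families are distinct, (10) makes $J'J^{-1}$ lower triangular. Its leading principal minors are the ratios of those of $J'$ and $J$, so its diagonal is positive. Thus $h_l(\tau)$ depends only on $\tau_1,\dots,\tau_l$ and increases in $\tau_l$.

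We finish with the uniqueness argument for the Rosenblatt (1952) transformation. Suppose $h_m(\tau)=\tau_m$ for all $m<l$. Then, for almost every $(\tau_1,\dots,\tau_{l-1})$, the map $\tau_l\mapsto h_l(\tau)$ is increasing and preserves the uniform distribution, so it is the identity. By continuity and induction, $h$ is the identity. Hence $F'=F$ on every loop, and Lemma 1 gives all interventional distributions. □

### 3.7 Necessity of the Exclusion Condition

**Lemma 5** *Given a rank condition, every tame system is a uniform limit of tame systems whose models satisfy it.*

**Proof**
Suppose the condition involves derivatives of the kernels up to order $r$. Add $q_i(v_{S_i})e^{-|v_{S_i}|^2}$ to $H_i$, where $q_i$ is a polynomial of degree at most $r$ with small coefficients. The system remains tame. As the $q_i$ vary, the Taylor coefficients of the kernels at the origin, up to order $r$, fill an open set. So arbitrarily small $q_i$ make every $\Delta_K[p_K]$ nonzero at the origin and, by analyticity, on a dense set. □

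**Proof of Theorem 2, necessity**
Fix any rank condition. We construct two models that satisfy it, have the same distribution, and have different kernels.

*Case 1: $S_i=S_j$ for some $i\ne j$.* Take a tame $H$ whose model satisfies the condition. Rotate the pair $(H_i,H_j)$ through a small nonzero angle. The new system respects the graph, is tame, and has different kernels. The density $\det(\partial_kH_m)\prod_m\varphi(H_m)$ is unchanged.

*Case 2: some family in a loop $K$ equals $N=N_K$.* Label its vertex 1, and let 2 be a child of 1 in $K$. Outside $K$, use tame equations that satisfy the condition. Fix $0<\theta<\pi/4$ and put

$$z_1=v_1\cos\theta-v_2\sin\theta,\qquad z_2=v_1\sin\theta+v_2\cos\theta,$$

with $z_l=v_l$ for the other $l$. Write $\tilde\partial=\cos\theta\,\partial_1-\sin\theta\,\partial_2$ for differentiation in $z_1$. Let $\psi=q(v_N)e^{-|v_N|^2}$, where $q$ is a polynomial.

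For $l\in K\setminus\{1\}$, set $F_l=\Phi(v_l)$ and $F_l'=\Phi(z_l)$. With products over these $l$, set

$$F_1=\Phi(v_1)+\frac{\tilde\partial\psi}{\prod_l\varphi(v_l)},\qquad F_1'=\Phi(z_1)+\frac{\partial_1\psi}{\prod_l\varphi(z_l)}.$$

Both systems respect the graph. The two correction terms vanish at infinity. Their gradients, divided by $\varphi(v_1)$ and $\varphi(z_1)$ respectively, are uniformly small when $q$ has fixed degree and small coefficients. Both systems then consist of distribution functions with $\partial_iF_i>0$ and $\sum_{j\ne i}|\partial_jF_i|\le\rho\,\partial_iF_i$, for a fixed $\rho\in(\tan\theta,1)$. So their quantile models are regular.

Computing the first determinant in the coordinates $v$ and the second in the coordinates $z$ gives the same density,

$$p_K=\prod_{l\in K}\varphi(v_l)+\partial_1\tilde\partial\psi .$$

Suppose $\Delta_K$ involves derivatives up to order $r$. The operator $\partial_1\tilde\partial$ maps homogeneous polynomials of degree $d+2$ onto those of degree $d$. So, as $q$ ranges over small polynomials of degree at most $r+2$, the Taylor coefficients of $p_K$ at the origin, up to order $r$, fill an open set. Choose $q$ with $\Delta_K[p_K](0)\ne0$. By analyticity both models satisfy the rank condition, yet $F_2\ne F_2'$. □

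The two failures differ in strength. The rotation in Case 1 applies to every tame model. Case 2 shows that no rank condition suffices, but it leaves room for global assumptions such as the completeness conditions of Chernozhukov and Hansen (2005).

### 3.8 Path-specific Effects: Nonexperimental Identification

**Theorem 3** (*Graphical identification criterion*)
*Let $G$ satisfy the exclusion condition. Then $SE_g$ is generically identifiable if and only if there is no recanting witness. In that case the whole distribution of $Y^g$ is generically identifiable and is given by (4).*

**Proof**
Without a witness, combine Theorems 1(a) and 2. With a witness, fix any rank condition. Lemma 5 supplies a tame $H$ whose model satisfies it and which is close enough to $\bar H$ for Theorem 1(b) to apply. The two resulting models have the same distribution and different effects. □

**Corollary 1** *If $G$ has no two-cycle, all interventional distributions are generically identifiable, and a path-specific effect is generically identifiable exactly when it has no recanting witness.*

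**Proof**
Two vertices with the same family are parents of each other. A vertex whose family contains its whole loop forms a two-cycle with each of its children in that loop. □

This covers example (1). If $X$ is discrete and randomized, Theorem 2 can instead be applied to $G-X$ within each arm, since (4) uses the kernels only at $x$ and $x^*$.

The identities (6) can in principle be found by enumerating polynomials and checking each candidate. In one important case a short formula is available. Let $Z\rightleftarrows Y$, with further causes $A\to Z$ and $B\to Y$, and hold any common parents fixed. Choose five values of $A$ and two values $b,b'$ of $B$. Let $\mathbf p,\mathbf p'\in\mathbb R^5$ list the densities $p(z,y\mid a,b)$ and $p(z,y\mid a,b')$ over the five values $a$. Wherever the denominator is nonzero, the path coefficient of $Z$ on $Y$ at $B=b$ is

$$\beta_{YZ}=-\,\frac{\det[\partial_z\mathbf p',\ \partial_z\mathbf p,\ \partial_y\mathbf p,\ \mathbf p,\ \mathbf p']}{\det[\partial_y\mathbf p',\ \partial_z\mathbf p,\ \partial_y\mathbf p,\ \mathbf p,\ \mathbf p']}. \tag{11}$$

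To verify this, let $\mathbf F$ list the five kernels $F_Z$. Let $T,T'$ be the vector field $(\partial_yF_Y)(\partial_z+\beta_{YZ}\partial_y)$ at $b$ and $b'$. By (2), $\mathbf p=T\mathbf F$ and $\mathbf p'=T'\mathbf F$, so a nonzero denominator makes $T$ and $T'$ independent. Then $T\mathbf p'-T'\mathbf p=[T,T']\mathbf F$ lies in the span of $\mathbf p$ and $\mathbf p'$. Hence $\partial_z\mathbf p'+\beta_{YZ}\partial_y\mathbf p'$ lies in the span of the last four columns, which gives (11).

## 4 Conclusions

In regular models, acyclicity can be replaced by a much weaker requirement. One nonexperimental distribution generically determines all interventional distributions exactly when the equations of each loop involve different sets of variables and each omits something. In those graphs, the recanting witness is the only obstacle to identifying a path-specific effect, and a determinant takes the place of the product in the mediation formula.

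The results assume a known graph, scalar variables, stable loops and independent errors. Special families, linear Gaussian models among them, can fail the rank condition. The proof gives no useful bound on the order of the derivatives in (6), and no rates of estimation are claimed. When the exclusion condition fails, some individual effects remain identifiable although the full collection does not, and characterizing them is an open problem.

## References

Avin, C., Shpitser, I., and Pearl, J. (2005). Identifiability of path-specific effects. *Proc. IJCAI*, 357–363.

Berry, S., and Haile, P. (2018). Identification of nonparametric simultaneous equations models with a residual index structure. *Econometrica* 86, 289–315.

Bongers, S., Forré, P., Peters, J., and Mooij, J. (2021). Foundations of structural causal models with cycles and latent variables. *Annals of Statistics* 49, 2885–2915.

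Chernozhukov, V., and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica* 73, 245–261.

Chiantini, L., and Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications* 33, 1018–1037.

Dai, H., Albrecht, I., Spirtes, P., and Zhang, K. (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780.

Drton, M., Foygel, R., and Sullivant, S. (2011). Global identifiability of linear structural equation models. *Annals of Statistics* 39, 865–886.

Ferradini, C., Gitton, V., and Vilasini, V. (2025). Cyclic functional causal models beyond unique solvability with a graph separation theorem. arXiv:2502.04171.

Forré, P., and Mooij, J. (2019). Causal calculus in the presence of cycles, latent confounders and selection bias. *Proc. UAI*.

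Fox, J. (1980). Effect analysis in structural equation models. *Sociological Methods and Research* 9, 3–28.

Goodearl, K., and Warfield, R. (2004). *An Introduction to Noncommutative Noetherian Rings*, 2nd ed. Cambridge University Press.

Johnson, J. (1969). Kähler differentials and differential algebra. *Annals of Mathematics* 89, 92–98.

Kolchin, E. (1973). *Differential Algebra and Algebraic Groups*. Academic Press.

Lacerda, G., Spirtes, P., Ramsey, J., and Hoyer, P. (2008). Discovering cyclic causal models by independent components analysis. *Proc. UAI*.

Ljung, L., and Glad, T. (1994). On global identifiability for arbitrary model parametrizations. *Automatica* 30, 265–276.

Masten, M. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies* 85, 1193–1250.

Matzkin, R. (2008). Identification in nonparametric simultaneous equations models. *Econometrica* 76, 945–978.

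Matzkin, R. (2015). Estimation of nonparametric models with simultaneity. *Econometrica* 83, 1–66.

Mooij, J., Janzing, D., Heskes, T., and Schölkopf, B. (2011). On causal discovery with cyclic additive noise models. *Advances in Neural Information Processing Systems* 24.

Pearl, J. (2001). Direct and indirect effects. *Proc. UAI*, 411–420.

Robins, J., and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology* 3, 143–155.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics* 23, 470–472.

Shpitser, I. (2013). Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science* 37, 1011–1035.

Sobel, M. (1990). Effect analysis and causation in linear structural equation models. *Psychometrika* 55, 495–515.
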